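# A Five-Spin Coarsening of the Critical Ising Model with No Volume Factor on the Finest Level

Claude

*Autonomous unpublished manuscript*

A stochastic coarsening replaces an Ising Hamiltonian by a random one with fewer spins. The standard deviation $\sigma_1$ of the coarse susceptibility around the true value $\chi_0$ determines how often the fine grid must be revisited. We ask how fast $\sigma_1/\chi_0$ can decay on the periodic $L\times L$ square lattice at the critical temperature. We construct an unbiased local coarsening that removes on average more than 29% of the spins, leaves only noncrossing pair interactions, and satisfies $\sigma_1/\chi_0\le C/L$. Some of its couplings are negative, and it covers one level only. In contrast, Swendsen–Wang coarsening and the three-spin coarsening of Brandt, Galun, and Ron satisfy $\sigma_1/\chi_0\ge c/\sqrt{\log L}$ for large $L$. This holds for every value of the three-spin parameter $p_*$, including the unique value $(2-\sqrt2)(1-\pi/4)$ at which single coarsening decisions decouple from the energy to leading order.

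**KEY WORDS:** Multigrid Monte Carlo; Ising model; stochastic coarsening; volume factor; Kac–Ward operator.

## 1. INTRODUCTION

A Monte Carlo process free of critical slowing down still pays for a whole lattice each time it produces an independent sample. Brandt, Galun, and Ron⁽¹⁾ proposed to remove this "volume factor" by making many measurements on coarse levels for each visit to the fine one. This helps only if the random coarse Hamiltonian has nearly the same averages as the original. If its susceptibility $\chi_1$ has standard deviation $\sigma_1$ around $\chi_0$, then relative accuracy $\varepsilon$ requires $(\sigma_1/\varepsilon\chi_0)^2$ independent coarsenings, however much work is done on the coarse level.

For the Gaussian model, linear interpolation makes $\sigma_1$ small. For the Ising model, refs. 1 and 2 imitate it by a three-spin coarsening (3SC), with a parameter set empirically to $p_*=0.15$. At $L=32$ they measured $\sigma_1/\chi_0\approx0.023$, against $0.17$ for the Swendsen–Wang⁽³⁾ (SW) rule, and concluded that the ratio tends to zero for 3SC.

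Our question is the *rate*. If an independent coarsening costs order $L^2$ operations, the volume factor disappears from the fine-level work precisely when $\sigma_1/\chi_0=O(1/L)$. Can a local coarsening attain this rate at the critical temperature while keeping pair interactions? The last requirement matters, since exact decimation has $\sigma_1=0$ but creates four-spin terms.

Section 2 shows that it can, for one level, if negative couplings are allowed. Our five-spin coarsening (5SC) is designed so that every outcome keeps the two constant null vectors of the critical Kac–Ward operator. These play the part of the functions that linear interpolation reproduces exactly.

Section 3 shows that SW and 3SC attain no power rate. Their ratio $\sigma_1/\chi_0$ is eventually at least $c/\sqrt{\log L}$, with the same $c$ for both and for every $p_*$. The obstruction is a "thermal charge." For a single 3SC decision it vanishes at $p_*=0.1257\ldots$, close to the empirical choice, but for pairs of decisions it survives.

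Coarsening, in the framework of refs. 1 and 4, amounts to conditioning on noisy local measurements. Such conditioned models have been studied by replica and numerical methods,⁽⁵⁾ with logarithmic effects expected when the two-dimensional energy is measured. Logarithmic growth of relative fluctuations for independent weak bond disorder is derived, assuming certain estimates for the pure model, in ref. 6. Our lower bound is a variance argument in the spirit of the Harris criterion,⁽⁷⁾ and it uses a torus version of the fact that local patterns behave like multiples of the energy.⁽⁸⁾

The idea that locally correlated disorder can protect a clean critical point appears, nonrigorously, in ref. 9. Our coarse cells lie on the known critical line of the Union Jack lattice.⁽¹⁰⁾ Norm bounds and null vectors for Kac–Ward operators were exploited by Lis,⁽¹¹⁾ and null vectors also underlie Chelkak's s-embeddings.⁽¹²⁾ We know of no earlier use of them for coarsening, and of no earlier proof of a power bound on $\sigma_1/\chi_0$ for such a scheme.

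## 2. FIVE-SPIN COARSENING: FAST DECAY OF THE DEVIATION

### 2.1. Local Coarsenings

Throughout, $\langle\cdot\rangle$ is the Ising average on the $L\times L$ torus at $\beta=\frac12\log(1+\sqrt2)$. Put
$$N=L^2,\qquad M^2=N^{-1}\Big(\sum_xs_x\Big)^2,\qquad \chi_0=\langle M^2\rangle,\qquad s_A=\prod_{x\in A}s_x .$$
We write $[x]=1+|x|$, and $c,C$ denote positive constants independent of $L$. The standard crossing and one-arm estimates⁽¹³⁾ give
$$c[x-y]^{-1/4}\le\langle s_xs_y\rangle\le C[x-y]^{-1/4},\qquad\text{hence}\quad \chi_0\asymp L^{7/4}. \tag{1}$$

A *local coarsening* of period $\ell$, where $\ell$ divides $L$, draws a label from a finite set at each point of $(\ell\mathbb Z)^2$. The labels are independent given $s$. Their probabilities are translates of fixed even functions of finitely many spins. We set
$$\chi_1=\mathbb E[M^2\mid\text{labels}],\qquad \sigma_1^2=\operatorname{Var}\chi_1 .$$
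SW on a periodic set of bonds, and 3SC, are of this form: a label lists the decisions made in one period cell. Their coarse Boltzmann distribution is the conditional law of $s$ given the labels, so $\sigma_1$ agrees with the definition in ref. 1.

### 2.2. Description of the Coarsening

Let $L$ be even. Each odd site $f$ has four even neighbors, with spins $s_1,\dots,s_4$ in cyclic order. Up to rotation and a global flip they form one of four patterns. Table I defines a weight $w_\rho$ on these patterns.

**Table I**

| Pattern | Domain walls at $f$ | $w_\rho$ | Probability of keeping $f$ |
|---|---|---|---|
| $++++$ | none | $1$ | $\theta$ |
| $+++-$ | corner | $(1+\rho)/(2\sqrt2)$ | $5\theta/4$ |
| $++--$ | straight | $(1-\rho)/2$ | $\theta/2$ |
| $+-+-$ | all four | $\rho$ | $2\theta$ |

Checking the four cases shows that, for $3-2\sqrt2\le\rho<1$,
$$w_\rho\propto\sum_{s_f=\pm1}\exp\Big(Ks_f\sum_is_i+J\sum_is_is_{i+1}\Big),\qquad \cosh2K=\frac{1+\rho}{\sqrt2(1-\rho)},\quad e^{-4J}=\frac{2\rho}{1-\rho}. \tag{2}$$
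We use three values of $\rho$.

- $\bar\rho=1/3$ gives $K=\beta$, $J=0$. This is the original model.
- $\rho_-=3-2\sqrt2$ gives $K=0$, $J=\beta/2$. The central spin is *removed*.
- $\rho_+=2/3$ gives $\cosh2K=5/\sqrt2$, $J=-\frac12\log2$. The central spin is *kept*.

Since $w_\rho$ is affine in $\rho$,
$$w_{\bar\rho}=(1-\theta)w_{\rho_-}+\theta w_{\rho_+},\qquad \theta=1-(6\sqrt2-7)^{-1}=0.3267\ldots \tag{3}$$
The coarsening 5SC consists of the following steps.

1. At each odd site independently, set $\rho_f=\rho_+$ with probability $\theta w_{\rho_+}/w_{\bar\rho}$ (Table I). Otherwise set $\rho_f=\rho_-$.
2. Form the coarse Hamiltonian by adding the cell interactions (2) with parameters $\rho_f$. Initialize the kept central spins by heat bath, and run any process that preserves its Boltzmann distribution.
3. To uncoarsen, retain the even spins and redraw all odd spins by heat bath in the original model.

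Given the labels $\rho=(\rho_f)$, the even spins have law proportional to $\prod_fw_{\rho_f}$. This is also their marginal in the coarse model, so the three steps preserve the original Boltzmann distribution exactly.

**Five-Spin Theorem.** *At the critical temperature and for even $L\ge 8$, 5SC has the following properties.*

*(a) The expected number of removed spins is at least $0.29N$.*

*(b) For every outcome, the coarse partition function with periodic boundary conditions equals the sum of the three that are antiperiodic in one or both directions.*

*(c) $\sigma_1/\chi_0\le C/L$.*

For comparison, one step of 3SC as tested in ref. 1 removes at most $N/4$ spins. The identity in (b) is the one that characterizes criticality for periodic planar ferromagnets.⁽¹⁴⁾

The proof occupies the rest of this section. Sections 2.3–2.5 estimate the effect of one label on a spin correlation. Section 2.6 gives a variance inequality for the labels, and Section 2.7 combines the two.

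### 2.3. The Kac–Ward Operator

The odd sites, joined diagonally, form a square lattice $\Lambda$ whose faces are the even sites. We identify it locally with $\mathbb Z^2$, with steps $e_k=i^k$, $k\in\mathbb Z_4$. For signs $\xi$ on the edges of $\Lambda$, let
$$Z_\xi(\rho)=\sum_\gamma\varsigma(\gamma)\,\xi(\gamma)\prod_fw_{\rho_f}(\gamma).$$
Here $\gamma$ runs over even subgraphs and $\xi(\gamma)$ is the product of $\xi$ over $\gamma$. The sign $\varsigma(\gamma)$ is $1$ if $\gamma$ is null-homologous mod 2, and $-1$ otherwise.

Let $\xi^0=1,\xi^1,\xi^2,\xi^3$ represent the four characters of the mod 2 homology, and write $Z_\nu=Z_{\xi^\nu}$. For a set $A$ of faces with $|A|$ even, choose $\xi^A$ whose product over the domain walls of any $s$ is $s_A$. (Reverse the sign along paths pairing the points of $A$.) Averaging over the characters selects the domain-wall configurations. The partition function and the coarse correlations are therefore
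$$Z=\frac14\sum_{\nu=0}^3Z_\nu,\qquad \langle s_A\rangle_\rho=\frac14\sum_{\nu=0}^3X_{\xi^\nu\xi^A}(\rho),\qquad\text{where } X_\xi=Z_\xi/Z. \tag{4}$$

We use two published formulas for a weighted graph on the flat torus.⁽¹⁵,¹⁶⁾ Let $\mathcal T$ be the nonbacktracking transition matrix on directed edges, whose entries are the edge weight times $e^{i\alpha/2}$, with $\alpha$ the turning angle. Let $x(\cdot)$ denote the product of edge weights.

**(K1)** $\det(I-\mathcal T)=\mathcal Z^2$, where $\mathcal Z=\sum_\gamma\varsigma(\gamma)x(\gamma)$.

**(K2)** Let $a,b$ be directed edges lying on distinct edges of weight $\pm1$. Then
$$|\mathcal Z\,(I-\mathcal T)^{-1}_{ab}|=\Big|\sum_P\varsigma(P^0)\,e^{i\,\mathrm{rot}(P^1)/2}\,x(P)\Big| .$$
The subgraph $P$ consists of loops $P^0$ and a path $P^1$ that leaves the midpoint of $a$ along $a$ and reaches the midpoint of $b$ along $b$. The total turning angle of the path is $\mathrm{rot}(P^1)$. (See Theorem 4.5 of ref. 16. We need only trivalent graphs, where this decomposition is unique.)

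Let $\Pi$ be the orthogonal projection of $\mathbb C^4$ onto the span of $(1,1,1,1)$ and $(1,i,-1,-i)$, and let $Q=I-\Pi$. On functions $\psi:\Lambda\to\mathbb C^4$ define the unitary shift $S$ and the operators $U,D$ by
$$(S\psi)_k(f)=\xi(f,f+e_k)\,\psi_k(f+e_k),\qquad U=\Pi-\rho Q,\qquad D=S-U .$$
We claim that
$$Z_\xi(\rho)^2=\det(I-S^{-1}U). \tag{5}$$

To see this, apply (K1) to the dual $\Lambda'$ of the lattice of cells (2). In $\Lambda'$ each vertex of $\Lambda$ becomes a small square with edge weights $t=e^{-2K}$, and each outer half-edge has weight $y=e^{-2J}$. Summing over the square gives the weights $1+t^4$, $y^2(t+t^3)$, $2y^2t^2$, $2y^4t^2$, that is, $(1+t^4)w_\rho$.

Eliminating the square's directed edges from the determinant gives a factor $(1+t^4)^2$ and effective transitions between outer edges. Going straight has amplitude $2y^2t^2/(1+t^4)=(1-\rho)/2$. Turning has amplitude $e^{\pm i\pi/4}(1+\rho)/(2\sqrt2)$. The two ways of turning back have phases $\pm i$ and cancel. These are the entries of $\Pi-\rho Q$. Both sides of (5) are polynomials, so it holds for all complex $\rho$.

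Write $G=D^{-1}$ and $\partial_f=\partial/\partial\rho_f$. For $g\in\mathbb C^4$, let $g_f$ be the function equal to $g$ at $f$ and to zero elsewhere. For a given set of sites $B$, put $\Gamma_\xi(\rho)=\|1_BG1_B\|$. Unmarked norms are $\ell^2$ norms or their operator norms.

**Lemma 1.** *(a) Either $Z_\xi\equiv0$, or $Z_\xi$ has no zero in the polydisc $\{|\rho_f|<1\}$. In the second case we call $\xi$ regular.*

*(b) $Z_0\equiv0$, while $Z_1,Z_2,Z_3$ are positive on $[0,1)^\Lambda$.*

*(c) For regular $\xi$ and $\rho\in[0,2/3]^\Lambda$, we have $\|QGQ\|\le3$ and $\Gamma_\xi(\rho)\le C(1+\Gamma_\xi(\bar\rho))$.*

*Proof.* If $D\psi=h$, then $\|\psi\|=\|U\psi+h\|$. Equivalently,
$$\sum_f(1-|\rho_f|^2)|Q\psi(f)|^2=2\operatorname{Re}(U\psi,h)+\|h\|^2. \tag{6}$$
A null vector at one point of the polydisc thus has $Q\psi=0$, and is then a null vector for every $\rho$. This proves (a).

For $\xi=1$, constants in the range of $\Pi$ are null vectors, so $Z_0\equiv0$. If $W_0,\dots,W_3$ are the total weights of the four homology classes, this says
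$$W_0=W_1+W_2+W_3. \tag{7}$$
Each of $Z_1,Z_2,Z_3$ is then twice the sum of two of $W_1,W_2,W_3$. With (a), this gives (b).

If $h=Qh$, the norm identity becomes
$$\|Q\psi\|=\|h-\rho Q\psi\|, \tag{8}$$
so $\|QGQ\|\le3$. Let $\bar G$ be the inverse at $\bar\rho$. By (6), $\|Q\bar G1_B\|^2\le C(1+\Gamma_\xi(\bar\rho))$. The same holds for $\bar G^*$, because $D^*=S^{-1}-U$. Now use the resolvent identity
$$G=\bar G-\bar G\Delta\bar G+\bar G\Delta G\Delta\bar G,\qquad \Delta=(\rho-\bar\rho)Q. \qquad∎$$

From now on $\rho\in[0,2/3]^\Lambda$. For regular $\xi$, differentiating (5) gives
$$\partial_f\log|Z_\xi|=\tfrac12\sum_g(g_f,Gg_f),\qquad\text{hence}\quad\big|\partial_f\log|Z_\xi|\big|\le3, \tag{9}$$
where $g$ runs over an orthonormal basis of the range of $Q$.

### 2.4. Dependence on Distant Signs

Let $B_R(f)$ be the square of radius $R$ around $f$ in $\Lambda$.

**Lemma 2.** *On $\mathbb Z^2$, take $\xi=1$, any $\rho$ with values in $[0,2/3]$, a unit vector $g=Qg$, and $R\ge20$. There is $\phi$ such that $\phi$ and the residual $r=D\phi-g_0$ are supported in $B_{R-1}(0)$ and*

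*(i) $\|r\|\le CR^{-2}$.*

*There is a second such $\phi$ for which*

*(ii) $r=Qr$ and $\|r\|\le CR^{-1}$.*

*The same holds for $D^*$.*

*Proof.* **Constant coefficients.** For $\rho=0$, the symbol of $D$ is $\hat D(p)=\operatorname{diag}(e^{ip\cdot e_k})-\Pi$. By the argument for (6), a null vector $v$ satisfies $v=\Pi v$ and $e^{ip\cdot e_k}v_k=v_k$. A nonzero $v=\Pi v$ has at most one vanishing component, so $\hat D(p)$ is invertible for $p\ne0$.

Near $p=0$, split $\hat D$ into blocks according to $\Pi,Q$. The $QQ$ block is $I+O(|p|)$, and the mixed blocks are $O(|p|)$. With $p=p_1+ip_2$, the $\Pi\Pi$ block has linear part
$$\frac i2\begin{pmatrix}0&p\\ \bar p&0\end{pmatrix}.$$
Block inversion gives, for every multi-index $\alpha$,
$$|\partial^\alpha(\hat D^{-1}Q)|\le C_\alpha|p|^{-|\alpha|},\qquad|\partial^\alpha(Q\hat D^{-1}Q-Q)|\le C_\alpha|p|^{1-|\alpha|}.$$
Let $H$ be the bounded operator with symbol $\hat D^{-1}Q$, and let $V=QH$. By (8), $\|V\|\le1$. Dyadic decomposition in $p$ and integration by parts bound the kernels:
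$$|H(x)|\le C[x]^{-2},\qquad|V(x)|\le C[x]^{-3}.$$

**Variable coefficients.** We use a weighted Neumann series, a standard device for matrices with off-diagonal decay.⁽¹⁷⁾ Let $m(x)=(n_0+|x|)^{3/2}$ and $t=|x-y|/(n_0+|y|)$. Then $|m(x)/m(y)-1|\le C(t^{1/2}+t^{3/2})$. The kernel of $mVm^{-1}-V$ is therefore at most
$$Cn_0^{-1/2}[x-y]^{-5/2}+C[x-y]^{-3/2}(n_0+|y|)^{-3/2}.$$
Both terms have operator norm $O(n_0^{-1/2})$, the first by summability and the second by its Hilbert–Schmidt norm. Fix $n_0$ so that $\|mVm^{-1}\|\le5/4$. Then $\|m\rho Vm^{-1}\|\le5/6$, and $h=(I+\rho V)^{-1}g_0$ satisfies $\|mh\|\le C$. In particular,
$$\|h\|_{\ell^1}\le C,\qquad\|h1_{|x|>R/8}\|\le CR^{-3/2}.$$

Put $\psi=Hh$, so that $D\psi=h+\rho Vh=g_0$. Splitting $h$ at radius $R/8$ gives $\|\psi1_{|x|>R/4}\|\le C/R$. Let $\phi$ be $\psi$ times a $C/R$-Lipschitz cutoff that equals 1 on $B_{R/2}$ and 0 outside $B_{3R/4}$. This proves (i).

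**Correcting the residual.** Since $\Pi D=\Pi(S-I)$ and $\Pi g=0$, we have $\sum_x\Pi r(x)=0$. Taking partial sums along rows and then columns, we can write $\Pi r$ as a discrete divergence of fields of norm at most $CR\|r\|$, supported in the same square.

If $v_k$ is the $k$th column of $\Pi$, then
$$\Pi D\phi'(x)=\sum_k\big(\phi_k'(x+e_k)-\phi'_k(x)\big)v_k.$$
Each of the pairs $\{v_0,v_2\}$ and $\{v_1,v_3\}$ spans the range of $\Pi$. So we can solve $\Pi D\phi'=\Pi r$ with $\|\phi'\|\le C/R$ and support in $B_{3R/4+3}$. Then $\phi-\phi'$ satisfies (ii).

The reflection $x\mapsto-x$ turns $D^*$ into an operator of the form $D$. ∎

Suppose that $\xi$ is regular and has product 1 around every face of a square $B=B_R(f)$ embedded in the torus. Multiplication by signs at the vertices makes $\xi=1$ on $B$ without changing $Z_\xi$ or $\Gamma_\xi$. Let $(\phi,r)$ and $(\phi^*,r^*)$ be given by Lemma 2 for $D$ and $D^*$, centered at $f$. From $Gg_f=\phi-Gr$ and $G^*g_f=\phi^*-G^*r^*$ we get
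$$(g_f,Gg_f)=(g_f,\phi)-(\phi^*,r)+(r^*,Gr).$$
Only the last term depends on $\xi$. It is $O(R^{-4}\Gamma_\xi)$ with choice (i). It is $O(R^{-2})$ with choice (ii), by Lemma 1(c). For two such sign fields, (9) therefore gives
$$\big|\partial_f\log|Z_\xi/Z_{\xi'}|\big|\le C\min\{R^{-2},\;R^{-4}(\Gamma_\xi+\Gamma_{\xi'})\}. \tag{10}$$

Take $R\asymp L$ and sum over $f$. It follows that each of $\log X_{\xi^1},\log X_{\xi^2},\log X_{\xi^3}$ varies by at most $C$ over $[0,2/3]^\Lambda$.

### 2.5. A Bound on the Inverse

The first alternative in (10) alone would lose a factor $\log L$ in the theorem. To use the second we need to bound $\Gamma_\xi$.

Fix two sites $x,y$ of the original lattice. Let $A_x,A_y$ be sets of even sites, of odd cardinality, within distance 1 of $x$ and $y$ respectively. Put
$$A=A_x\triangle A_y,\qquad\mu=[x-y]^{-1/4},\qquad d_f=\min([f-x],[f-y]).$$

**Lemma 3.** *Let $\xi=\xi^\nu\xi^A$ be regular. Then $|X_\xi(\bar\rho)|\le C\mu$. If $R=\lfloor d_f/20\rfloor\ge20$ and $B=B_R(f)$, then*
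$$|X_\xi(\bar\rho)|\,\Gamma_\xi(\bar\rho)\le C\mu R^{7/4}.$$
*For $\xi=\xi^1,\xi^2,\xi^3$ the same bounds hold with $\mu$ replaced by 1.*

*Proof.* At $\bar\rho$ the faces of $\Lambda'$ carry the original Ising model, and the outer edges have weight $\pm1$. By the elimination used for (5), the entries of $G=(I-S^{-1}U)^{-1}S^{-1}$ are, in modulus, entries of $(I-\mathcal T)^{-1}$ between outer edges. Apply (K2) to outer edges $a,b$, flanked by faces $u,u'$ and $v,v'$.

The subgraphs $P$ fall into four homology classes. Fix $P_*$ in one of them. Every $P$ in that class is the mod 2 sum of $P_*$ and the walls of a configuration $s$, unique up to sign, with $s_u=s_{u'}$ and $s_v=s_{v'}$.

The phase of $P$ in (K2) is $s_us_v$ times that of $P_*$. To check this, close $P^1$ by a fixed curve $\kappa$ that starts into $v$ and ends through $u$. For $n$ closed curves on the flat torus with $j$ crossings, the Whitney–Johnson formula⁽¹⁵,¹⁸⁾ states that $(-1)^{n+j}e^{i\,\mathrm{rot}/2}=\varsigma$. The phase of $P$ is thus a constant times $\varsigma(P+\kappa)(-1)^{\#(P\cap\kappa)}$, where $\#$ counts crossings. Adding the walls of $s$ preserves the first factor and multiplies the second by $s_us_v$.

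Also $\xi(P)=\xi(P_*)s_A$. Up to a phase, the class contributes
$$\frac18\sum_ss_A(s_u+s_{u'})(s_v+s_{v'})\prod_{\langle ij\rangle}e^{\beta(\pm s_is_j-1)},$$
with minus signs on the bonds crossing $P_*$. By the high-temperature expansion, removing these minus signs cannot decrease the modulus. Dividing by the partition function gives
$$|X_\xi(\bar\rho)|\,|(I-\mathcal T)^{-1}_{ab}|\le\langle s_A(s_u+s_{u'})(s_v+s_{v'})\rangle. \tag{11}$$
The same argument without a path gives $|X_\xi(\bar\rho)|\le4\langle s_A\rangle$.

By Griffiths' second inequality, $s_A$ may be replaced by $s_xs_y$ at the cost of a constant factor. This proves the first bound. For $u,v$ in or next to $B$, the distance $|u-v|$ is smaller than their distances to $x$ and $y$. Lebowitz' inequality and (1) then give
$$\langle s_xs_ys_us_v\rangle\le\langle s_xs_y\rangle\langle s_us_v\rangle+\langle s_xs_u\rangle\langle s_ys_v\rangle+\langle s_xs_v\rangle\langle s_ys_u\rangle\le C\mu[u-v]^{-1/4}.$$
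Entries with $a,b$ on the same edge are expressed through neighboring entries by $DG=I$, and obey the same bound. The row and column sums over $B$ are at most $C\mu R^{7/4}$, which proves the second bound. For $\xi^1,\xi^2,\xi^3$, take $A=\emptyset$ in (11). ∎

### 2.6. Fluctuations of the Labels

If $n_\pm$ is the number of labels equal to $\rho_\pm$, the law of the labels is
$$\mathbb P(\rho)=\theta^{n_+}(1-\theta)^{n_-}Z(\rho)/Z(\bar\rho).$$
Since $Z_\xi$ is affine in each variable, (3) gives
$$\mathbb EX_\xi=X_\xi(\bar\rho). \tag{12}$$
By Lemma 1, each of $Z_1,Z_2,Z_3$ can be written as
$$Z_\nu=Z_\nu|_{\rho_f=0}\,(1+u_f\rho_f),\qquad|u_f|\le1, \tag{13}$$
where $u_f$ is holomorphic in the remaining variables on the polydisc. In particular, changing $\rho_f$ from $1/3$ to either of $\rho_\pm$ multiplies $Z_\nu$ by at most $5/4$.

Let $\Delta_fY$ be the change in a function $Y(\rho)$ when the label at $f$ is switched.

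**Lemma 4.** *For every $Y$, $\operatorname{Var}Y\le C\sum_f\mathbb E(\Delta_fY)^2$.*

*Proof.* We deduce weak dependence from the absence of zeros, as is done for other models in ref. 19. Define the probability law $\mathbb P_1$ as $\mathbb P$ with $Z_1$ in place of $Z$. By the end of Section 2.4, the ratio of the two laws is bounded above and below. It is therefore enough to treat $\mathbb P_1$.

Fix the labels and two sites $f\ne f'$. As a function of $\rho_f=r$ and $\rho_{f'}=t$, write $Z_1$ as $z(r,t)=\alpha_0+\alpha_1r+\alpha_2t+\alpha_3rt$. The conditional probability of keeping $f$ is $\pi_f=\theta z(\frac23,t)/z(\frac13,t)$. Hence
$$|\Delta_{f'}\pi_f|=\frac{\theta(\rho_+-\rho_-)}3\cdot\frac{|\alpha_0\alpha_3-\alpha_1\alpha_2|}{z(\frac13,\rho_+)\,z(\frac13,\rho_-)},\qquad\alpha_0\alpha_3-\alpha_1\alpha_2=z(\rho_f,0)^2\,\partial_fu_{f'}.$$
By (13), with $z_0=z(\frac13,0)$,
$$z(\rho_f,0)\le\tfrac54z_0,\qquad z(\tfrac13,\rho_+)\ge\tfrac13z_0,\qquad z(\tfrac13,\rho_-)\ge\tfrac34z_0 .$$
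Since $\theta\le\frac13$ and $\rho_+-\rho_-\le\frac12$, we obtain $|\Delta_{f'}\pi_f|\le\frac{25}{72}|\partial_fu_{f'}|$. The Schwarz–Pick inequality on the polydisc reads $\sum_f(1-\rho_f^2)|\partial_fu_{f'}|\le1$. Therefore
$$\sum_{f\ne f'}|\Delta_{f'}\pi_f|\le\frac{25}{72}\cdot\frac95=\frac58.$$

By path coupling, a heat-bath update of a random label contracts the Hamming distance by a factor $1-3/(8|\Lambda|)$. A contraction by $1-\delta$ implies a spectral gap of at least $\delta$ (ref. 20, Theorem 13.1). This gap is the required inequality. ∎

### 2.7. Proof of the Five-Spin Theorem

Part (b) is (7). By (13), a site is kept with probability at most $5\theta/4<0.41$. There are $N/2$ odd sites, so (a) follows.

For (c), use the notation of Section 2.5 and let $\xi=\xi^\nu\xi^A$. If $\xi$ is not regular, then $X_\xi\equiv0$. Otherwise $X_\xi$ has constant sign, and we put $X=|X_\xi|$. Then
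$$\partial_f\log X=\frac14\sum_{\lambda=1}^3X_{\xi^\lambda}\,\partial_f\log|Z_\xi/Z_\lambda|,$$
where the weights $\frac14X_{\xi^\lambda}$ sum to 1 and satisfy $X_{\xi^\lambda}(\rho)\le CX_{\xi^\lambda}(\bar\rho)$. Apply the two alternatives of (10) with $R=\lfloor d_f/20\rfloor$, using Lemmas 1(c) and 3 for the second. This gives
$$|\partial_f\log X|\le Cd_f^{-2},\qquad|\partial_f\log X|\le\frac{C\mu}{X(\bar\rho)}\,d_f^{-9/4}. \tag{14}$$
When $R<20$, both bounds follow instead from (9) and $X(\bar\rho)\le C\mu$.

The first bound controls the second moment. Let $X'$ be $X$ evaluated after resetting to $\rho_-$ all labels with $d_f\le n_1$. By Lemma 4,
$$\operatorname{Var}X'\le C\sum_{d_f>n_1}d_f^{-4}\;\mathbb EX'^2\le\tfrac12\mathbb EX'^2$$
for a large absolute constant $n_1$. Thus $\mathbb EX'^2\le2(\mathbb EX')^2$. The ratio $X'/X$ is bounded above and below, so (12) yields $\mathbb EX^2\le CX(\bar\rho)^2$.

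The second bound in (14) now gives $\|\Delta_fX\|_{L^2(\mathbb P)}\le C\mu d_f^{-9/4}$. By (4), the same holds for $\langle s_A\rangle_\rho$.

Given the even spins and the labels, the odd spins of the original model are independent, with means $\tanh\beta(s_1+\dots+s_4)$. This is an odd function of four spins. Hence, for $x\neq y$, $\mathbb E[s_xs_y\mid\rho]$ is a combination, with bounded coefficients, of boundedly many $\langle s_A\rangle_\rho$ of the above type. Consequently
$$\|\Delta_f\chi_1\|_{L^2(\mathbb P)}\le\frac CN\sum_{x,y}[x-y]^{-1/4}\big([f-x]^{-9/4}+[f-y]^{-9/4}\big)\le CL^{-1/4}.$$
Lemma 4 gives $\sigma_1^2\le CL^{3/2}$. Together with (1), this proves (c). ∎

## 3. A LOGARITHMIC BARRIER FOR THE TWO- AND THREE-SPIN COARSENINGS

### 3.1. Thermal Charge

Let $E=s_{(0,0)}s_{(1,0)}-1/\sqrt2$. It is known that $L\langle E\rangle$ tends to a positive constant.⁽²¹⁾ A *local function* is a fixed function $F$ of finitely many spins, and $F_z$ denotes its translate by $z$.

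**Lemma 5.** *For every even local function $F$ there are unique numbers $m$ and $q=q(F)$ such that*
$$\langle F\rangle=m+q\langle E\rangle+O(L^{-2}). \tag{15}$$
*With $\tilde F=F-m-qE$,*
$$|\langle EE_z\rangle|\le C[z]^{-2},\qquad|\langle\tilde F\tilde F_z\rangle|\le C_F[z]^{-4},\qquad|\operatorname{Cov}(M^2,\tilde F)|\le C_F\log L. \tag{16}$$

We call $q(F)$ the *thermal charge* of $F$.

*Proof.* We recall the classical diagonalization of the transfer matrix.⁽²²⁾ Let $T$ be $V_1^{1/2}V_2V_1^{1/2}$ divided by its largest eigenvalue. Here $V_1=e^{\beta\sum\mathsf Z_j\mathsf Z_{j+1}}$ and $V_2=e^{\beta\sum\mathsf X_j}$ in Pauli notation. The Jordan–Wigner Majorana operators satisfy $\mathsf X_j=ia_jb_j$ and $\mathsf Z_j\mathsf Z_{j+1}=ib_ja_{j+1}$. On each of the two parity sectors,
$$T=\tau\exp\Big(-\sum_k\omega_k\eta_k^\dagger\eta_k\Big),\qquad \tau\le1,\qquad\cosh\omega_k=2-\cos k.$$
The momenta $k\in[0,2\pi)$ are the half-integer multiples of $2\pi/L$ in one sector and the integer multiples in the other. The mode expansions are
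$$a_{j+1}=L^{-1/2}\sum_ke^{ijk}\eta_k+\text{h.c.},\qquad b_j=L^{-1/2}\sum_k(-i)\varphi(k)e^{ijk}\eta_k+\text{h.c.},$$
$$\varphi(k)=\frac{\sqrt2\sin(k/2)+i\cos(k/2)}{\sqrt{1+\sin^2(k/2)}},$$
except that $\varphi$ is replaced by 1 for the mode $k=0$.

In the vacuum, distinct $a$'s have zero contraction, and so do distinct $b$'s. By the midpoint and trapezoid rules, the contraction of $ib_ja_{l+1}$ for fixed $j,l$ is
$$t_{j-l}+\delta+O(L^{-2}),\qquad t_n=\frac1{2\pi}\int_0^{2\pi}\varphi(k)e^{ink}\,dk,$$
with $\delta=0$ in the first sector and $\delta=1/L$ in the second. One has $t_0=1/\sqrt2$.

The function $F$ is a polynomial in bond variables. A horizontal bond is inserted in the transfer-matrix product as $ib_ja_{j+1}$, and a vertical bond as $e^{-2\beta\mathsf X_j}$ next to $V_2$. Conjugation by $V_1^{1/2}$ or $V_2$ mixes only neighboring Majorana operators. So $F$ is represented by a single insertion $O_F$, an even polynomial in finitely many $a_j,b_j$, independent of $L$.

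Let $m(\delta)$ be the Wick expectation of $O_F$ with contractions $t_n+\delta$, and define
$$m=m(0),\qquad q=m'(0). \tag{17}$$
Expand $O_F$ in normal-ordered products. The scalar term is $m+q\delta+O(L^{-2})$. The coefficients of the terms ${:}ib_ja_l{:}$ are the derivatives of the scalar term with respect to the contractions, so they add up to $q+O(1/L)$.

Now consider $T^rO_FT^r$ with $1\le r\le L$. In a normal-ordered product each $\eta_k$ or $\eta_k^\dagger$ acquires a factor $e^{-r\omega_k}$. Each Majorana factor then has norm $O(r^{-1/2})$, and each difference $a_j-a_1$ or $b_j-b_0$ has norm $O(r^{-3/2})$, because
$$L^{-1}\sum_ke^{-2r\omega_k}\le C/r,\qquad L^{-1}\sum_k|e^{ik}-1|^2e^{-2r\omega_k}\le C/r^3 .$$
Up to $O(r^{-2})$, we may thus drop the terms of degree four or more and replace every $a_j,b_j$ by $a_1,b_0$. Since ${:}a_1a_1{:}={:}b_0b_0{:}=0$,
$$T^rO_FT^r=mT^{2r}+q\,T^r({:}ib_0a_1{:}+\delta)T^r+O(r^{-2}).$$
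For $E$ we have $m=0$ and $q=1$. Therefore
$$\|T^rO_ET^r\|\le C/r,\qquad\|T^rO_{\tilde F}T^r\|\le C_F/r^2. \tag{18}$$

A torus average is a trace divided by $\operatorname{Tr}T^L\ge1$. With at most three insertions and $r\le L/20$, a factor $T^{\lfloor L/8\rfloor}$ is left over after using (18), and its trace is bounded. So (18) bounds the corresponding averages. In particular $\langle\tilde F\rangle=O(L^{-2})$, which is (15).

Equation (15) determines $m$ and $q$, and $\langle E\rangle$ is the same for horizontal and vertical bonds. Hence (18) holds with either lattice direction as the transfer direction. Choosing the direction in which $z$ is longer proves the first two bounds of (16). In the same way,
$$|\langle\tilde Fs_xs_y\rangle|\le C_F(1+r)^{-2},\qquad r=\max_{i=1,2}\min(|x_i|,|y_i|).$$
At most $C(1+t)^2L^2$ pairs $(x,y)$ have $r\le t$. Summing gives $|\langle\tilde FM^2\rangle|\le C_F\log L$. Since $\chi_0\langle\tilde F\rangle=O(1)$, the last bound follows. ∎

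### 3.2. Correlation of the Susceptibility with the Energy

**Lemma 6.** *For large $L$, $\operatorname{Cov}(M^2,E)\ge cL^{3/4}$.*

*Proof.* Let $E_e$ be the energy on a bond $e$. By symmetry it suffices to show that $\sum_{x,y,e}\operatorname{Cov}(s_xs_y,E_e)\ge cL^{19/4}$. In the random-cluster representation, each term is a fixed positive multiple of the covariance of two increasing events, "$x$ is connected to $y$" and "$e$ is open."

With probability at least $c$, the box of radius $L/4$ contains an open circuit around the box of radius $L/8$.⁽¹³⁾ Reveal bonds one at a time from the outside until the outermost such circuit is found or excluded. By the FKG inequality, each step moves the conditional probabilities of the two events in the same direction. So their covariance is at least the mean of their conditional covariance, which is nonnegative.

Inside the circuit the model has wired, that is plus, boundary conditions. It remains to prove the bound uniformly over the enclosed simply connected domains, with $x,y,e$ restricted to the box of radius $L/16$.

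Suppose it fails along a sequence of domains, and pass to a Carathéodory limit after rescaling by $L$. We use Theorems 1.3 and 1.4 of ref. 23. Mixed correlations, multiplied by $L^{1/8}$ per spin and $L$ per energy, converge locally uniformly at distinct points to constant multiples of correlations of continuum fields $\sigma,\epsilon$. These obey the fusion rules
$$\sigma_x\sigma_y=|x-y|^{-1/4}\big(1+\tfrac12|x-y|\epsilon_x+o(|x-y|)\big),\qquad\langle\epsilon_x\epsilon_z\rangle\sim|x-z|^{-2}.$$
By Fatou's lemma and continuity, $\langle\sigma_x\sigma_y\epsilon_z\rangle=\langle\sigma_x\sigma_y\rangle\langle\epsilon_z\rangle$ for all distinct points of an open square. The first rule then gives $\langle\epsilon_x\epsilon_z\rangle=\langle\epsilon_x\rangle\langle\epsilon_z\rangle$, which contradicts the second. ∎

### 3.3. The Barrier

Call a local coarsening *charged* if some fixed function $Y$ of finitely many labels has $q(\mathbb E[Y\mid s])\ne0$.

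**Barrier Theorem.** *There is an absolute constant $c_0>0$ such that every charged local coarsening of the critical model satisfies*
$$\liminf_{L\to\infty}\sqrt{\log L}\;\sigma_1/\chi_0\ge c_0,$$
*where $L$ runs through multiples of the period.*

*Proof.* Let $F=\mathbb E[Y\mid s]$ and $q=q(F)$. Let $\Phi$ be the sum of the $n=L^2/\ell^2$ translates of $Y$. Since $\Phi$ depends only on the labels, Lemma 5 gives
$$\operatorname{Cov}(\chi_1,\Phi)=n\operatorname{Cov}(M^2,F)=n\big(q\operatorname{Cov}(M^2,E)+O(\log L)\big).$$
By Lemma 6 its modulus is at least $(c-o(1))\,n|q|L^{3/4}$.

Conditional independence of the labels gives $\operatorname{Var}(\Phi\mid s)=O(n)$. By (16), the sums over $z\in(\ell\mathbb Z)^2$ satisfy
$$\Big\langle\Big(\sum_z\tilde F_z\Big)^2\Big\rangle=O(n),\qquad\Big\langle\Big(\sum_zE_z\Big)^2\Big\rangle\le(C+o(1))\,n\ell^{-2}\log L,$$
with $C$ absolute. Therefore $\operatorname{Var}\Phi\le(C+o(1))\,q^2n^2L^{-2}\log L$. By the Cauchy–Schwarz inequality,
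$$\sigma_1\ge\frac{|\operatorname{Cov}(\chi_1,\Phi)|}{\sqrt{\operatorname{Var}\Phi}}\ge(c-o(1))\frac{L^{7/4}}{\sqrt{\log L}}.$$
Both $q$ and $\ell$ have canceled, and (1) completes the proof. ∎

For SW, a bond is frozen with probability $(1-e^{-2\beta})(1+s_is_j)/2$. Its charge is $(1-e^{-2\beta})/2\ne0$. The theorem therefore applies to SW on any nonempty periodic set of bonds.

### 3.4. Charges of the Three-Spin Coarsening

3SC acts on collinear triplets $(s_-,s_0,s_+)$, repeated with spacing 4 along each line that carries them. It blocks $s_0$ with $s_-$, blocks it with $s_+$, or replaces the two bonds by a direct bond between $s_-$ and $s_+$. Call the probabilities of these decisions $P_1,P_2,P_3$. With $\zeta_0=s_-s_0$ and $\zeta_1=s_0s_+$, Table I of ref. 1 reads
$$P_1-P_2=\tfrac12(1-p_*)(\zeta_0-\zeta_1),$$
$$4P_3=1+e^{-4\beta}+2p_*+(e^{-4\beta}-1)(\zeta_0+\zeta_1)+(1+e^{-4\beta}-2p_*)\zeta_0\zeta_1 .$$

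**Three-Spin Theorem.** *At the critical temperature,*
$$q(P_3)=-2q(P_1)=-2q(P_2)=\frac{2\sqrt2}{\pi}(p_0-p_*),\qquad p_0=(2-\sqrt2)\Big(1-\frac\pi4\Big)=0.12571\ldots$$
*Nevertheless, 3SC is charged for every $0<p_*<1$, including $p_0$, and so obeys the Barrier Theorem.*

*Proof.* Let $\zeta_n$ be the consecutive bond variables on a line, and take this line as a row of the transfer matrix. Each $\zeta_n$ has charge 1. For $n\neq0$, the Wick expectation of $\zeta_0\zeta_n$ is $t_0^2-t_nt_{-n}$. By (17),
$$\kappa_n:=q(\zeta_0\zeta_n)=2t_0-t_n-t_{-n}=\frac1\pi\int_0^{2\pi}(1-\cos nk)\operatorname{Re}\varphi(k)\,dk .$$
The substitution $v=\cos(k/2)$ gives
$$\kappa_1=\frac{4\sqrt2}\pi\int_{-1}^1\frac{1-v^2}{\sqrt{2-v^2}}\,dv=\frac{4\sqrt2}\pi .$$
Inserting this and $e^{-4\beta}=3-2\sqrt2$ gives $q(P_3)$. The other two charges follow from $q(P_1-P_2)=0$ and $P_1+P_2+P_3=1$.

Next give the three decisions the values $1,-1,0$. Let $Y$ be the product of these values for two triplets on the same line at distance $n$, a positive multiple of 4. Then
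$$\mathbb E[Y\mid s]=\tfrac14(1-p_*)^2(\zeta_0-\zeta_1)(\zeta_n-\zeta_{n+1}).$$
Its charge is $\frac14(1-p_*)^2$ times
$$2\kappa_n-\kappa_{n-1}-\kappa_{n+1}=-\frac1\pi\int_0^{2\pi}h(k)\cos nk\,dk,\qquad h(k)=(2-2\cos k)\operatorname{Re}\varphi(k).$$
The function $h$ is smooth on $[0,2\pi]$, symmetric about $\pi$, and equal to $k^3/\sqrt2+O(k^5)$ near 0. Four integrations by parts show that the last expression is asymptotic to $-6\sqrt2/(\pi n^4)$. It is therefore nonzero for large $n$. ∎

At $p_*=0.15$ one has $q(P_3)\approx-0.022$, compared with $0.293$ for an SW bond. A small charge delays the barrier, since the term $q^2\log L$ in $\operatorname{Var}\Phi/n$ must first overtake the local noise. This is a plausible explanation of the good results of 3SC on small grids, though not a proved one. It suggests $p_0$ as the value to try.

## 4. EXTENSIONS

The Five-Spin and Barrier Theorems together imply that every function of finitely many 5SC labels has zero charge. Tuning $p_*$ in 3SC cancels only the charges of single decisions, whereas preserving the null vectors cancels all of them.

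Several questions remain open. We have not constructed a recursion: the coarse lattice of 5SC is irregular, and a full multigrid cycle would need a version of (3) for its cells. We do not know whether a local coarsening with only ferromagnetic pair couplings can attain a power rate on the square lattice. We also prove no upper bound for 3SC. The assertion of ref. 1 that its ratio tends to zero is compatible with our results, but the decay can be no faster than $1/\sqrt{\log L}$.

## 5. SUMMARY

Suppose that the critical susceptibility is estimated to relative accuracy $\varepsilon$ by averaging $\chi_1$ over independent coarsenings, each costing order $N$ operations. The work on the finest level, not counting the evaluation of $\chi_1$ on the coarse level, is then as follows.

1. With SW, or with 3SC at any fixed $p_*$, it is at least $c\,\varepsilon^{-2}N/\log N$ for large $N$.
2. With 5SC it is $O(N+\varepsilon^{-2})$, so the volume and the statistical factor add rather than multiply.
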